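# One Stream, Two States: A Simpler Proof of Lin's Theorem on Enumerative Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin has shown that three modes of convergence to the truth (almost everywhere, on a maximal domain, and with stability) can be achieved together for the question whether all ravens are black, and that any method achieving them must use enumerative induction and avoid counterinduction. The central step of his proof rests on a forcing lemma. I give a complete proof that needs no such lemma. It takes one data stream on which the method succeeds, keeps that stream, and changes which hypothesis is true. The same argument proves the Bayesian version. It also shows that stability can be weakened: it is enough that the method never moves from a true answer to permanent error.

**Keywords:** Enumerative Induction, Counterinduction, Learning Theory, Stable Convergence, Bayesian Epistemology.

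## 1 Introduction

An inquirer who wants to know whether all ravens are black faces two difficulties. The familiar one is that a counterexample may turn up late. The other is that a counterexample may exist and *never* turn up. Learning theory in the tradition of Gold (1965) and Putnam (1965) handles the first by asking for the truth only in the limit, and it constrains the short run by counting retractions (Kelly 1996, Schulte 1999). The second difficulty puts even limiting success out of reach in some states of the world.

Lin (2022) meets the second difficulty by asking for success *almost* everywhere, on a maximal domain, and with stability. His main result, theorem 6.5, says that these demands can be met, and that meeting them requires induction and excludes counterinduction.[^1]

The exclusion of counterinduction is the part that Lin identifies as crucial. His proof of it (appendices C.1 and C.2) has three steps:

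1. Prove a *forcing lemma*: if a method converges almost everywhere, any data sequence compatible with a hypothesis has a finite extension, still compatible with it, on which the method outputs it.
2. Given a counterinductive `No`, apply the lemma to obtain a longer data sequence on which the method outputs `Yes`.
3. Extend that sequence to a new state in which `No` is true, and exhibit a retraction of the truth there.

This paper replaces those steps with one observation. A stream on which the method correctly converges to `Yes` *already* belongs to a second state, in which `No` is true and the method fails. A stable method that fails in a state is never right in that state. So it never outputs `No` on that stream. There is no lemma to prove, no later stage to locate, and no second stream to choose.

The framework, the theorem, and the method witnessing the existence claim are Lin's. So is the short use of maximality that ends the proof. All of this is restated and verified below. Lin also uses pairs of states that share a stream, to refute everywhere convergence and to verify maximality. What I add is that those pairs settle the crucial step as well. The nearest relative of this idea that I know is in causal learning, where Lin and Zhang (2020) use indistinguishable states, together with almost everywhere and locally uniform convergence, to determine where convergence must be given up.

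*Roadmap:* Section 2 draws the argument, sections 3 and 4 give the background definitions, and section 5 contains the whole proof. Nothing in that proof depends on the appendices, which treat Ockham's razor, the Bayesian version, and the weakening of stability. Defined terms appear in **boldface**.

[^1]: Numbered references to Lin follow the manuscript version of his paper, which contains the only earlier proof of this theorem known to me. I have not been able to compare the journal text or his later survey (Lin 2024).

## 2 Pictorial Sketch of the Proof

Suppose a method outputs `No` on data $\sigma$ that contain no nonblack raven. Almost everywhere convergence supplies a continuation $e$, also free of nonblack ravens, along which the method settles on `Yes`.

```
                  σ            the rest of e
data:          +  0  +   |   +   0   +    +    +   ...
outputs:       .  .  No  |   .   .  Yes  Yes  Yes  ...

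if Yes is true:   right in the limit
if No is true:    right at σ, wrong in the limit
```

*Figure 1: One run of a method, evaluated in two states*

Both evaluations describe possible states, since a nonblack raven may go unobserved. Stability forbids the second.

## 3 Preliminaries: Learning Theory

**Definition 3.1.** The **hard raven problem** has two hypotheses: `Yes` (all ravens are black) and `No` (some raven is not). There are three possible observations: $+$ (a black raven), $0$ (a nonraven), and $-$ (a nonblack raven).

A **data sequence** $\sigma$ is a nonempty finite sequence of observations,[^2] and a **data stream** $e$ is an infinite one. Either is **clean** if it contains no $-$. The **states** are the pairs

- $(\mathtt{Yes},e)$, for every clean stream $e$;
- $(\mathtt{No},e)$, for every stream $e$.

The hypothesis **true** in $(h,e)$ is $h$. When $e$ is clean, the states $(\mathtt{Yes},e)$ and $(\mathtt{No},e)$ are **twins**, and the second is called **Cartesian**.

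Write $e_{\le n}$ for the first $n$ terms of $e$. Write $|h|$ for the set of states in which $h$ is true, and $|\sigma|$ for the set of states whose streams extend $\sigma$.

**Definition 3.2.** A **learning method** $M$ assigns to each data sequence one of `Yes`, `No`, and `?` (suspension of judgment). It **converges to the truth** in $(h,e)$ if $M(e_{\le n})=h$ for all sufficiently large $n$. The set of states in which it does so is its **domain of convergence** $D(M)$.

A sequence of outputs has at most one limit, so *no domain of convergence contains a pair of twins*.

[^2]: Admitting the empty sequence as stage 0 would not affect the proofs.

## 4 Mode (I): "Almost Everywhere"

**Definition 4.1.** The **basic open subsets** of $|h|$ are the nonempty sets of the form $|h|\cap|\sigma|$. A method $M$ converges to the truth **almost everywhere** if, for each $h$, the set $|h|\smallsetminus D(M)$ is nowhere dense in $|h|$. That is, every basic open subset of $|h|$ includes a basic open subset that lies within $D(M)$.

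## 5 Modes (II) and (III): "Stable" and "Maximal"

**Definition 5.1.** A method $M$ is **stable** if, in every state $(h,e)$, whenever $M(e_{\le n})=h$, we have $M(e_{\le k})=h$ for all $k\ge n$. It is **perfectly monotonic** if the same conclusion holds whenever $M(e_{\le n})\neq\mathtt{?}$.

**Definition 5.2.** A method $M$ has a **maximal domain** if no method $M'$ has $D(M)\subsetneq D(M')$.

Here is the main result.

**Theorem 5.3 (Lin's theorem 6.5).** *Some learning method for the hard raven problem (i) converges to the truth almost everywhere, (ii) has a maximal domain, and (iii) is stable. Any method $M$ satisfying (i)–(iii) is*

1. **never counterinductive:** *$M(\sigma)\ne\mathtt{No}$ for every clean data sequence $\sigma$;*
2. **enumeratively inductive:** *$M(e_{\le n})$ converges to $\mathtt{Yes}$ for every clean stream $e$.*

*Proof. Existence.* Let $M^*$ output `Yes` on clean sequences and `No` on all others. Then $D(M^*)$ is the set of non-Cartesian states. Condition (i) holds because this set includes all of $|\mathtt{Yes}|$ and, within each $|\mathtt{No}|\cap|\sigma|$, the basic open subset obtained by appending $-$ to $\sigma$. Condition (ii) holds because any larger set of states contains twins. Condition (iii) holds because $M^*$ is constant along clean streams and never retracts `No`.

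*Property 1.* Let $\sigma$ be clean, so that $|\mathtt{Yes}|\cap|\sigma|$ is nonempty. By (i), $M$ converges to the truth in some state $(\mathtt{Yes},e)$ with $e$ extending $\sigma$. So it does not converge to the truth in the twin $(\mathtt{No},e)$. By (iii), it never outputs the truth in that twin. In particular, $M(\sigma)\neq\mathtt{No}$.

*Property 2.* By property 1, $D(M)$ contains no Cartesian state, so $D(M)\subseteq D(M^*)$. By (ii), the two sets are equal. Hence $D(M)$ contains $(\mathtt{Yes},e)$ for every clean $e$. □

Lin's corollary follows as in his paper.

**Corollary 5.4 (Lin's corollary 6.6).** *Form nine modes of convergence by choosing one requirement from each of these lists:*

- *almost everywhere; almost everywhere on a maximal domain; everywhere (in all states);*
- *no further requirement; stable; perfectly monotonic.*

*The modes achievable for the hard raven problem are exactly the four that use neither "everywhere" nor "perfectly monotonic". Every method that achieves the strongest of the four has properties 1 and 2.*

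*Proof.* Twins rule out convergence everywhere. A perfectly monotonic method never outputs `Yes`, because every data sequence occurs in a state where `No` is true. It therefore fails throughout $|\mathtt{Yes}|$ and does not converge almost everywhere. Theorem 5.3 gives the rest. □

## 6 Conclusion

Cartesian states are the reason why the raven problem cannot be solved everywhere. They also supply the argument against counterinduction. A single fact, that no method succeeds in both of two twins, gives the impossibility of everywhere convergence, the maximality of the ordinary inductive method, and the ban on counterinduction.

## A Ockham's Razor without the Forcing Lemma

Lin's second main result concerns arbitrary problems. These need not have twins, but it still suffices to follow one successful stream.

**Definition A.1.** A **problem** consists of a set of hypotheses, a set $\mathcal E$ of data sequences, and a set of states $(h,e)$ with every $e_{\le n}$ in $\mathcal E$. A method maps $\mathcal E$ to hypotheses or `?`, and the modes of convergence are defined as before.

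A sequence $\sigma\in\mathcal E$ is **compatible** with $h$ if $|h|\cap|\sigma|\neq\varnothing$. Hypothesis $h'$ is **simpler** than $h$ if the sequences compatible with $h'$ form a proper subset of those compatible with $h$. A method $M$ follows **Ockham's tenacious razor** if, whenever $M(\sigma)$ is a hypothesis $h$:

- (*Razor*) no hypothesis simpler than $h$ is compatible with $\sigma$;
- (*Tenacity*) $M(\tau)=h$ for every extension $\tau$ of $\sigma$ that is compatible with $h$.

**Theorem A.2 (Lin's theorem A.3).** *In any problem, a method that converges to the truth almost everywhere is stable if and only if it follows Ockham's tenacious razor.*

*Proof.* The sequences compatible with $h$ are exactly the initial segments of the streams of states in $|h|$. So tenacity is a restatement of stability, and it remains to derive the razor condition from tenacity.

Suppose that $M(\sigma)=h$ and that a simpler $h'$ is compatible with $\sigma$. By almost everywhere convergence, some $(h',e)\in D(M)$ has $e$ extending $\sigma$. Every $e_{\le n}$ is compatible with $h'$, and hence with $h$. By tenacity, the outputs along $e$ converge to $h\ne h'$, a contradiction. □

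## B The Same Proof in Bayesian Terms

**Definition B.1.** A **prior** for the hard raven problem is a probability function $\mathbb P$ on the sigma-algebra generated by the sets $|h|$ and $|\sigma|$, giving each $|\sigma|$ positive probability. Its domain $D(\mathbb P)$ is the set of states $(h,e)$ in which $\mathbb P(h\mid e_{\le n})\to1$. Almost everywhere convergence and maximality (among priors) are defined from $D(\mathbb P)$ as before.

A prior is **stable** if, in every state $(h,e)$, whenever $\mathbb P(h\mid e_{\le n})>1/2$, the posterior of $h$ is nondecreasing from stage $n$ on and tends to 1.

The posteriors of `Yes` and `No` sum to 1, so again no domain contains twins.

**Theorem B.2 (Lin's theorem B.7).** *Some prior satisfies (i)–(iii). Any prior $\mathbb P$ that does so has $\mathbb P(\mathtt{No}\mid\sigma)\le1/2$ for every clean $\sigma$, and $\mathbb P(\mathtt{Yes}\mid e_{\le n})\to1$ for every clean $e$.*

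*Proof.* For existence, use Lin's prior $\mathbb P^*$. It gives each hypothesis probability $1/2$. Given `Yes`, observations are independent and uniform on $\{+,0\}$. Given `No`, they are independent and uniform on $\{+,0,-\}$. Every $\sigma$ has positive probability, and if its length is $n$, then

$$
\mathbb P^*(\mathtt{Yes}\mid\sigma)=
\begin{cases}
\dfrac{1}{1+(2/3)^n} & \text{if $\sigma$ is clean,}\\[2mm]
0 & \text{otherwise.}
\end{cases}
$$

The first expression is at least $1/2$ and increases to 1. So $\mathbb P^*$ is stable and its domain is the set of non-Cartesian states. This gives (i) and (ii) as in theorem 5.3.

Now let $\mathbb P$ satisfy (i)–(iii), and let $\sigma$ be clean. By (i), some $(\mathtt{Yes},e)\in D(\mathbb P)$ has $e$ extending $\sigma$. Its twin is not in $D(\mathbb P)$, so (iii) gives $\mathbb P(\mathtt{No}\mid\sigma)\le1/2$. Since $\sigma$ was arbitrary, $D(\mathbb P)\subseteq D(\mathbb P^*)$. By (ii) the two are equal, so $D(\mathbb P)$ includes $|\mathtt{Yes}|$. □

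The last paragraph does not use the monotonicity clause in the definition of stability.

## C Examples and Discussion

### C.1 How Much Stability Is Needed

In the hard raven problem, say that $M$ **abandons the truth** in a state if it outputs the true hypothesis at some stage and the false one at all sufficiently late stages. Consider the following consequence of stability:

> (iii′) $M$ abandons the truth in no state.

**Proposition C.1.** *Theorem 5.3 holds with (iii′) in place of (iii). Moreover, a method satisfying (i) and (ii) is never counterinductive if and only if it satisfies (iii′).*

*Proof.* The method $M^*$ is stable, so it satisfies (iii′). In the proof of property 1, the outputs along $e$ converge to `Yes`. So if $M(\sigma)=\mathtt{No}$, then $M$ abandons the truth in $(\mathtt{No},e)$. Thus (i) and (iii′) give property 1, and property 2 follows as before.

Conversely, property 1 and (ii) give $D(M)=D(M^*)$. Then $M$ converges to the truth in each non-Cartesian state and never outputs the truth in a Cartesian one. In neither case does it abandon the truth. □

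**Example C.2.** Alter $M^*$ to output `?` on all sequences of length 2. The resulting method satisfies (i), (ii), and (iii′). It is not stable, since it retracts a true `Yes` at stage 2. So the weakening is strict.

### C.2 Why the Two Proofs Differ

One might suspect that the twin argument is just the forcing argument abbreviated. The next example separates them.

**Example C.3.** Delete the Cartesian states from the hard raven problem, and alter $M^*$ to output `No` on the one-term sequence $(+)$. This method converges to the truth in every remaining state. So it satisfies (i), (ii), and (iii′) for the reduced problem, although it is counterinductive.

Every fact that the forcing argument combines with stability survives the deletion. The forcing lemma holds in all problems, clean sequences are still compatible with `Yes`, and all sequences are still compatible with `No`. Those facts alone therefore cannot yield proposition C.1. They show that an almost everywhere convergent, counterinductive method retracts the truth in some state. Twins show that, in some state, it loses the truth for good.
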